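# A SHORT PROOF OF STRONG CONVERGENCE OF A HYBRID ITERATION FOR A GENERALIZED MIXED EQUILIBRIUM PROBLEM AND A BREGMAN TOTALLY QUASI-ASYMPTOTICALLY NONEXPANSIVE MAPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the strong convergence theorem of Hieu (2021). The theorem concerns a shrinking projection method in a reflexive Banach space, applied to a monotone generalized mixed equilibrium problem and a closed, uniformly asymptotically regular, Bregman totally quasi-asymptotically nonexpansive mapping whose common solution set is nonempty and bounded. The Bregman distance comes from a strongly coercive Legendre function that is bounded and totally convex on bounded sets. An exact identity for averages of gradients yields one scalar inequality, which shows both that the iteration is well defined and that its limit is a common solution. No norm estimate in the dual space is needed. As a by-product, Fréchet differentiability and the condition $a_n\to1$ on the first averaging parameter are removed, and the condition on the second is weakened to $\liminf b_n<1$.

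**Keywords:** Bregman distance; generalized mixed equilibrium problem; shrinking projection method; three-point identity; total convexity

## 1. Introduction

Throughout, $\Omega$ is a nonempty closed convex subset of a real reflexive Banach space $X$ with dual $X^*$. Given $f:\Omega\times\Omega\to\mathbb R$, $\varphi:\Omega\to\mathbb R$ and $\psi:\Omega\to X^*$, the *generalized mixed equilibrium problem* asks for a point of
$$GMEP(f,\varphi,\psi)=\{x\in\Omega: f(x,y)+\langle\psi(x),y-x\rangle+\varphi(y)-\varphi(x)\ge0\ \text{ for all }y\in\Omega\}.$$
We seek solutions that also lie in the fixed point set $F(S)$ of a mapping $S:\Omega\to\Omega$.

In 2008, Takahashi, Takeuchi and Kubota introduced the shrinking projection method in Hilbert spaces. In 2009, Kimura and Takahashi studied it for relatively nonexpansive mappings in Banach spaces, under a coefficient condition of the form $\liminf b_n<1$. In 2013, Bauschke, Chen and Wang analysed an abstract Bregman version in finite dimensions. In 2021, Hieu extended a Hilbert space result of Alizadeh and Moradlou (2016) by proving strong convergence of the iteration (2.1) below, which is built on a Legendre function $g$.

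The main difficulty is to pass from the convergence of an average of gradients to the convergence of the points being averaged. Hieu does this with a modulus of uniform convexity of the conjugate $g^*$, the uniform continuity of $\nabla g$ and $\nabla g^*$ on bounded sets, and boundedness estimates for the auxiliary sequences. Recent treatments of related schemes use the same tools. Uba (2026a, Theorem 4.4) subtracts gradients and uses the uniform continuity of both gradient mappings, while Uba (2026b) uses a modulus of convexity of $g^*$.

In this paper, all of these tools are replaced by the identity (1.3), a one-line consequence of the three-point identity. The identity itself is known as the bias–variance decomposition of Bregman divergences (see Banerjee et al., 2005; Nielsen & Nock, 2009; Heskes, 2025). Our contribution is to use it to obtain inequality (2.3), which controls the fixed point and equilibrium residuals together. The Cauchy argument in Step 2 is the standard one, as in Bauschke et al. (2013) and Hieu (2021). Apart from elementary convex analysis and weak compactness, the only result we quote is the minimax theorem for matrices. In particular, the existence of the resolvent is proved here, and the closedness and convexity of the solution set are consequences of the convergence proof.

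We now fix the terminology and prove three elementary lemmas.

**Definition 1.1.** Let $g:X\to\mathbb R$ be convex, lower semicontinuous and Gâteaux differentiable, and let $g^*(\xi)=\sup_{x\in X}\{\langle\xi,x\rangle-g(x)\}$.

(1) The *Bregman distance* is $D(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle\ge0$. If $D(\cdot,z)$ has a unique minimizer on a set $C$, this minimizer is the *Bregman projection* $P^g_C(z)$.

(2) $g$ is *Legendre* if, in addition, $g^*$ is Gâteaux differentiable on the nonempty interior of its domain.

(3) $g$ is *strongly coercive* if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

(4) $g$ is *totally convex on bounded sets* if, for every nonempty bounded $E\subset X$ and every $\varepsilon>0$,
$$v_g(E,\varepsilon):=\inf\{D(x,y):y\in E,\ \|x-y\|=\varepsilon\}>0.$$

From now on we assume:

**(G)** $g:X\to\mathbb R$ is a convex Legendre function which is strongly coercive, bounded on bounded sets and totally convex on bounded sets.

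Then $g$ is continuous, and each $D(\cdot,z)$ is convex, bounded on bounded sets, and has bounded sublevel sets. For $\xi\in X^*$, the coercive convex function $g-\xi$ attains its minimum at some $x$. Hence $\nabla g(x)=\xi$, the value $g^*(\xi)$ is finite, and $x$ is a subgradient of $g^*$ at $\xi$. So $\nabla g^*$ is defined on all of $X^*$, and
$$\nabla g(\nabla g^*(\xi))=\xi.\tag{1.1}$$
Expanding the definition of $D$ gives the three-point identity (Chen & Teboulle, 1993)
$$D(x,y)=D(x,w)+D(w,y)+\langle\nabla g(w)-\nabla g(y),x-w\rangle.\tag{1.2}$$

Part (3) of the next lemma is a two-sided form of sequential consistency (Butnariu & Iusem, 2000, Lemma 2.1.2). For a similar argument along segments, see Reem et al. (2019).

**Lemma 1.2.** *Assume (G).*

*(1) If $t\in[0,1]$ and $w=\nabla g^*(t\nabla g(y)+(1-t)\nabla g(y'))$, then for every $x\in X$,*
$$D(x,w)+tD(w,y)+(1-t)D(w,y')=tD(x,y)+(1-t)D(x,y').\tag{1.3}$$

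*(2) $D$ is continuous in each variable.*

*(3) If $D(x_n,y_n)\to0$ and one of the sequences $\{x_n\}$, $\{y_n\}$ is bounded, then $\|x_n-y_n\|\to0$. In particular, $D(x,y)=0$ only if $x=y$.*

**Proof.** (1) Average (1.2) for $y$ and for $y'$ with weights $t$ and $1-t$. The pairings cancel by (1.1).

(2) Continuity in the first variable is clear. Fix $x$. By convexity, $\langle\nabla g(y),x-y\rangle$ is both the infimum over $t>0$ and the supremum over $t<0$ of the quotients $[g(y+t(x-y))-g(y)]/t$. These quotients are continuous in $y$. So the pairing is both upper and lower semicontinuous in $y$.

(3) If $w$ lies on the segment $[x,y]$, the pairing in (1.2) is nonnegative because $\nabla g$ is monotone. Thus $D(x,y)\ge D(x,w)+D(w,y)$. Let $\varepsilon>0$, and let $E$ be the closed $\varepsilon$-neighbourhood of the bounded sequence. If $\|x_n-y_n\|\ge\varepsilon$, take $w\in[x_n,y_n]$ at distance $\varepsilon$ from the endpoint that belongs to that sequence. Then one of $D(x_n,w)$, $D(w,y_n)$ is at least $v_g(E,\varepsilon)$. Hence $D(x_n,y_n)\ge v_g(E,\varepsilon)>0$, which can happen for only finitely many $n$. □

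**Definition 1.3.** A mapping $S:\Omega\to\Omega$ is called

(1) *Bregman totally quasi-asymptotically nonexpansive* if $F(S)\ne\varnothing$ and
$$D(q,S^nx)\le D(q,x)+\alpha_n\zeta(D(q,x))+\beta_n\qquad(q\in F(S),\ x\in\Omega,\ n\ge1),$$
where $\alpha_n,\beta_n\ge0$ tend to $0$ and $\zeta:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\zeta(0)=0$;

(2) *closed* if $x_n\to x$ and $Sx_n\to y$ in $\Omega$ imply $Sx=y$;

(3) *uniformly asymptotically regular* if $\sup_{x\in U}\|S^{n+1}x-S^nx\|\to0$ for every bounded $U\subset\Omega$.

For a nonempty closed convex set $C\subset X$ and $H:C\times C\to\mathbb R$, we use the usual conditions, required for all $x,y,w\in C$:

(C1) $H(x,x)=0$.

(C2) $H(x,y)+H(y,x)\le0$.

(C3) $\limsup_{t\downarrow0}H(tw+(1-t)x,y)\le H(x,y)$.

(C4) $H(x,\cdot)$ is convex and lower semicontinuous.

The next two lemmas follow the classical method of Minty (1962) and Blum and Oettli (1994). They are included to make the proof complete.

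**Lemma 1.4.** *Let $H$ satisfy (C1)–(C4) on $C$, let $k:X\to\mathbb R$ be Gâteaux differentiable, and let $v\in C$. If $H(y,v)\le k(y)-k(v)$ for all $y\in C$, then $H(v,y)+\langle\nabla k(v),y-v\rangle\ge0$ for all $y\in C$.*

**Proof.** For $y_t=v+t(y-v)$ with $0<t<1$, conditions (C1) and (C4) give
$$0\le tH(y_t,y)+(1-t)H(y_t,v)\le tH(y_t,y)+(1-t)(k(y_t)-k(v)).$$
Divide by $t$, let $t\downarrow0$, and use (C3). □

**Lemma 1.5.** *Assume (G). Let $H$ satisfy (C1)–(C4) on $C$, and suppose that $H(q,\cdot)\ge0$ for some $q\in C$. For each $z\in X$ there is exactly one $v\in C$ such that*
$$H(v,y)+\langle\nabla g(v)-\nabla g(z),y-v\rangle\ge0\qquad(y\in C),\tag{1.4}$$
*and it satisfies*
$$H(y,v)+D(y,v)+D(v,z)\le D(y,z)\qquad(y\in C).\tag{1.5}$$
*In particular, taking $H=0$ shows that $v=P^g_C(z)$ exists and satisfies $D(y,v)+D(v,z)\le D(y,z)$ for all $y\in C$.*

**Proof.** Put $k=D(\cdot,z)$ and $K(y,x)=H(y,x)+k(x)-k(y)$. The sets $M_y=\{x\in C:K(y,x)\le0\}$ are closed and convex, hence weakly closed. The set $M_q\subset\{k\le k(q)\}$ is bounded, hence weakly compact.

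Given $y_1,\dots,y_m\in C$, let $A$ be the matrix with entries $A_{ij}=K(y_i,y_j)$. By (C2), $\mu^TA\mu\le0$ for every probability vector $\mu$. The minimax theorem (von Neumann, 1928) states that
$$\min_\lambda\max_\mu\mu^TA\lambda=\max_\mu\min_\lambda\mu^TA\lambda,$$
where $\lambda$ and $\mu$ range over probability vectors. The right side is at most $0$, so some $\lambda$ has $(A\lambda)_i\le0$ for all $i$. By convexity of $K(y_i,\cdot)$, the point $\sum_j\lambda_jy_j$ lies in every $M_{y_i}$. Compactness now gives $v\in\bigcap_{y\in C}M_y$, and Lemma 1.4 gives (1.4).

By (C2), (1.4) and (1.2),
$$H(y,v)\le\langle\nabla g(v)-\nabla g(z),y-v\rangle=D(y,z)-D(y,v)-D(v,z),$$
which is (1.5). If $v'$ also solves (1.4), test each inequality at the other solution and add. This gives $D(v,v')+D(v',v)\le0$, so $v=v'$. □

## 2. Main results

The following theorem contains Theorem 2.1 of Hieu (2021).

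**Theorem 2.1.** *Let $\Omega$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $g$ satisfy (G). Let $f$ satisfy (C1)–(C4) on $\Omega$, let $\varphi:\Omega\to\mathbb R$ be convex and lower semicontinuous, and let $\psi:\Omega\to X^*$ be continuous and monotone. Let $S:\Omega\to\Omega$ be closed, uniformly asymptotically regular, and Bregman totally quasi-asymptotically nonexpansive with data $\alpha_n,\beta_n,\zeta$. Assume that $\mathcal F=F(S)\cap GMEP(f,\varphi,\psi)$ is nonempty and bounded.*

*Let $\{a_n\},\{b_n\}\subset[0,1]$ with $\liminf_{n\to\infty}b_n<1$. Starting from $z_1\in\Omega$ and $\Omega_1=\Omega$, define*
$$\begin{cases}
u_n=\nabla g^*\big(a_n\nabla g(z_n)+(1-a_n)\nabla g(S^nz_n)\big),\\
v_n\in\Omega:\ f(v_n,y)+\varphi(y)+\langle\psi(v_n)+\nabla g(v_n)-\nabla g(z_n),y-v_n\rangle\ge\varphi(v_n)\quad\forall y\in\Omega,\\
w_n=\nabla g^*\big(b_n\nabla g(u_n)+(1-b_n)\nabla g(S^nv_n)\big),\\
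\Omega_{n+1}=\{x\in\Omega_n:D(x,w_n)\le D(x,z_n)+\gamma_n\},\\
z_{n+1}=P^g_{\Omega_{n+1}}(z_1),
\end{cases}\tag{2.1}$$
*where $\gamma_n=\alpha_n\sup_{q\in\mathcal F}\zeta(D(q,z_n))+\beta_n$. Then the iteration is well defined, $\mathcal F$ is closed and convex, and $z_n\to P^g_{\mathcal F}(z_1)$ in norm.*

**Proof.** Put
$$H(x,y)=f(x,y)+\langle\psi(x),y-x\rangle+\varphi(y)-\varphi(x).$$
This bifunction satisfies (C1)–(C4). Indeed, (C1) and (C4) are immediate, (C2) uses the monotonicity of $\psi$, and (C3) uses the continuity of $\psi$ and the lower semicontinuity of $\varphi$. Moreover, $q\in GMEP(f,\varphi,\psi)$ means exactly that $H(q,\cdot)\ge0$. The proof has four steps.

**Step 1.** *The iteration is well defined, and each $\Omega_n$ is a closed convex set containing $\mathcal F$.*

Suppose that $\Omega_n$ has these properties and that $z_n=P^g_{\Omega_n}(z_1)$, as is the case for $n=1$. Then $\gamma_n<\infty$ because $\mathcal F$ is bounded. By Lemma 1.5, $v_n$ exists, is unique, and satisfies
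$$H(y,v_n)+D(y,v_n)+D(v_n,z_n)\le D(y,z_n)\qquad(y\in\Omega).\tag{2.2}$$
Let $q\in\mathcal F$. Since $H(q,v_n)\ge0$, we have $D(q,v_n)\le D(q,z_n)-D(v_n,z_n)\le D(q,z_n)$. Using (1.3), Definition 1.3(1) and the monotonicity of $\zeta$, we obtain
$$\begin{aligned}
D(q,u_n)&\le a_nD(q,z_n)+(1-a_n)D(q,S^nz_n)\le D(q,z_n)+\gamma_n,\\
D(q,S^nv_n)&\le D(q,v_n)+\gamma_n\le D(q,z_n)+\gamma_n-D(v_n,z_n).
\end{aligned}$$
Average these two bounds with weights $b_n$ and $1-b_n$, apply (1.3) to $w_n$, and drop the nonnegative term $b_nD(w_n,u_n)$. The result is
$$\boxed{\,D(q,w_n)+(1-b_n)\big[D(w_n,S^nv_n)+D(v_n,z_n)\big]\le D(q,z_n)+\gamma_n.\,}\tag{2.3}$$
In particular, $\mathcal F\subset\Omega_{n+1}$. The function $D(\cdot,w_n)-D(\cdot,z_n)$ is continuous and affine, so $\Omega_{n+1}$ is closed and convex. Hence $z_{n+1}$ exists by Lemma 1.5.

**Step 2.** *The sequences $\{z_n\}$ and $\{w_n\}$ converge to the same point $p\in\Omega$.*

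By Lemma 1.5,
$$D(y,z_n)+D(z_n,z_1)\le D(y,z_1)\qquad(y\in\Omega_n).\tag{2.4}$$
Let $M=\sup_{q\in\mathcal F}D(q,z_1)<\infty$. Taking $y\in\mathcal F$ in (2.4) shows that $\gamma_n\le\alpha_n\zeta(M)+\beta_n\to0$ and that $D(z_n,z_1)\le M$. Thus $\{z_n\}$ is bounded. Taking $y=z_m$ with $m\ge n$ gives
$$0\le D(z_m,z_n)\le D(z_m,z_1)-D(z_n,z_1).$$
So the bounded sequence $\{D(z_n,z_1)\}$ is nondecreasing, and the right side tends to $0$ as $m\ge n\to\infty$. By Lemma 1.2(3), $\{z_n\}$ is a Cauchy sequence. Its limit $p$ lies in every $\Omega_n$, since these sets are closed and nested. Therefore
$$D(p,w_n)\le D(p,z_n)+\gamma_n\to0$$
by Lemma 1.2(2), and $w_n\to p$ by Lemma 1.2(3).

**Step 3.** *The limit $p$ belongs to $\mathcal F$.*

Fix $q\in\mathcal F$. By Step 2 and Lemma 1.2(2), $D(q,z_n)+\gamma_n-D(q,w_n)\to0$. For the rest of this step, let $n$ run through a subsequence on which $1-b_n$ is bounded away from $0$. Then (2.3) gives $D(w_n,S^nv_n)\to0$ and $D(v_n,z_n)\to0$. By Lemma 1.2(3),
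$$S^nv_n\to p\qquad\text{and}\qquad v_n\to p.$$
Since this subsequence of $\{v_n\}$ is bounded, uniform asymptotic regularity gives $S(S^nv_n)\to p$. As $S$ is closed, $Sp=p$.

For $y\in\Omega$, condition (C4), inequality (2.2) and Lemma 1.2(2) give
$$H(y,p)\le\liminf H(y,v_n)\le\lim\,[D(y,z_n)-D(y,v_n)]=0.$$
Lemma 1.4 with $k=0$ yields $H(p,\cdot)\ge0$. Hence $p\in\mathcal F$.

**Step 4.** *We have $p=P^g_{\mathcal F}(z_1)$, and $\mathcal F$ is closed and convex.*

Letting $n\to\infty$ in (2.4) gives $D(q,p)+D(p,z_1)\le D(q,z_1)$ for all $q\in\mathcal F$. So $p$ is the unique minimizer of $D(\cdot,z_1)$ on $\mathcal F$.

Finally, run the iteration from any point $z_1$ of the closed convex hull of $\mathcal F$. By Step 1, this point lies in every $\Omega_n$. Thus $z_n=z_1$ for all $n$, and $z_1=p\in\mathcal F$. Hence $\mathcal F$ equals its closed convex hull. □

**Remark 2.2.** (1) Theorem 2.1 of Hieu (2021) assumes, in addition to (G), that $g$ is Fréchet differentiable on bounded sets, and its proof uses uniform Fréchet differentiability there. It also requires $a_n\to1$ and $\liminf b_n(1-b_n)>0$. The last condition implies $\liminf b_n<1$, so that theorem is a special case of the one above.

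(2) Suppose that $D(q,S^nx)\le\delta_nD(q,x)$ for $q\in F(S)$ and $x\in\Omega$, where $1\le\delta_n\to1$. Then Definition 1.3(1) holds with $\alpha_n=\delta_n-1$, $\beta_n=0$ and $\zeta(t)=t$. Under its other hypotheses, Theorem 2.1 therefore covers Bregman quasi-asymptotically nonexpansive mappings.

The following example shows that the hypothesis on $\{b_n\}$ cannot simply be omitted.

**Example 2.3.** Let $X=\Omega=\mathbb R$, $g(x)=\varphi(x)=x^2$, $f=0$ and $\psi=0$. Let $S$ be the identity, with $\alpha_n=\beta_n=0$, so that $\mathcal F=\{0\}$. For $z_1=1$ and $b_n\in[0,1)$, induction gives
$$u_n=z_n,\qquad v_n=\frac{z_n}{2},\qquad w_n=\frac{1+b_n}{2}\,z_n,\qquad z_{n+1}=\Big(1-\frac{1-b_n}{4}\Big)z_n,$$
with $\Omega_{n+1}=(-\infty,z_{n+1}]$. Thus $z_n\to0$ if and only if $\sum_n(1-b_n)=\infty$. The choice $b_n=0$ is allowed in Theorem 2.1 but not in the original theorem, and gives $z_n=(3/4)^{n-1}$. The choice $b_n=1-2^{-n}$ gives a positive limit, which is not in $\mathcal F$.

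## 3. Conclusion

Under the hypotheses of Theorem 2.1, strong convergence of (2.1) follows from the usual Cauchy argument and the single inequality (2.3). That inequality keeps the exact remainder in the averaging identity (1.3). The remainder is itself a Bregman distance, so total convexity turns it directly into norm convergence. This is why the proof needs no uniform convexity of $g^*$, no norm continuity of $\nabla g$, and no separate boundedness estimates for the auxiliary sequences.
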